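\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\allowdisplaybreaks
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\emp}{\varnothing}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HHH}{\boldsymbol{\mathcal{H}}}
\newcommand{\GGG}{\boldsymbol{\mathcal{G}}}
\newcommand{\XXX}{\boldsymbol{\mathcal{X}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
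\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\smi}{{\smallsetminus i}}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\sri}{sri}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\First}{first}
\DeclareMathOperator{\Next}{next}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
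\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{itemsep=2pt,label={\rm(\roman*)}}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Asynchronous Splitting for Modular Convex Nash\\
Equilibrium Problems without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract.}
B\`ui and Combettes solved monotone modular Nash equilibrium
problems by asynchronous block-iterative splitting. We show that
monotonicity can be dropped in finite dimension, and that in Hilbert
spaces it is needed only up to a completely continuous perturbation.
The nonsmooth couplings may also differ from one player to another.
Our algorithm converges strongly whenever a Kuhn--Tucker point
exists, and its iteration count is governed by the number of
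nonmonotone directions rather than by the dimension. Two lower
bounds complement these results.

\section{Introduction}
\label{sec:1}

Let $I$ be a nonempty finite set of players. Player $i\in I$ selects
a strategy $x_i$ in a real Hilbert space $\HH_i$, and these choices
form a profile $\bx=(x_i)_{i\in I}$ in
$\HHH=\bigoplus_{i\in I}\HH_i$. We write $(y_i;\bx_\smi)$ for the
profile obtained from $\bx$ when player $i$ switches to $y_i$. A
profile is an equilibrium in the sense of Nash \cite{Nash51} if no
such switch lowers the loss of the player who makes it. In
\cite{Bui21}, B\`ui and Combettes proposed a model in which each
loss is assembled from elementary convex terms that an algorithm can
process one at a time. We study the following extension of their
model (see Section~\ref{sec:2} for terminology).

\begin{problem}
\label{prob:1}
Let $(\GG_k)_{k\in K}$ be a finite family of real Hilbert spaces
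with direct sum $\GGG$, and let $(K_i)_{i\in I}$ be subsets of $K$
whose union is $K$. Assume the following:
\begin{enumerate}[label={\rm[\alph*]}]
\item
\label{prob:1a}
Each player $i\in I$ has an individual loss
$\varphi_i\in\Gamma_0(\HH_i)$.
\item
\label{prob:1b}
Each player $i\in I$ has a joint loss $\bff_i\colon\HHH\to\RR$ which
is convex and differentiable in $x_i$, with partial gradient
$\nabla_{\!i}\bff_i$. The operator
$\bG\colon\bx\mapsto(\nabla_{\!i}\bff_i(\bx))_{i\in I}$ is
Lipschitzian, and $\bG-\bN$ is monotone for some Lipschitzian
completely continuous operator $\bN\colon\HHH\to\HHH$.
\item
\label{prob:1c}
Each coupling $k\in K$ consists of a function
$g_k\in\Gamma_0(\GG_k)$ and a bounded linear operator
$\bL_k\colon\HHH\to\GG_k\colon\bx\mapsto\sum_{i\in I}L_{k,i}x_i$.
The operator $L_{k,i}$ is compact whenever $k\notin K_i$.
\end{enumerate}
The task is to
\begin{equation}
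\label{e:nash}
\text{find}\;\:\bx\in\HHH\;\:\text{such that}\;\:(\forall i\in I)\;\;
x_i\in\Argmin\bigg(\varphi_i+\bff_i(\,\cdot\,;\bx_\smi)
+\sum_{k\in K_i}g_k\big(\bL_k(\,\cdot\,;\bx_\smi)\big)\bigg).
\end{equation}
\end{problem}

The model of \cite{Bui21} is the case in which $\bN=\boldsymbol{0}$
and every $K_i$ equals $K$. For it, \cite[Theorem~5.1]{Bui21}
provides an asynchronous block-iterative algorithm that converges
weakly if there is a Kuhn--Tucker point, and a strongly convergent
variant is pointed out there as well. Our main result,
Theorem~\ref{t:1}, yields strong convergence for
Problem~\ref{prob:1} under the same rules on blocks and delays,
again assuming only that a Kuhn--Tucker point exists. In finite
dimension, the conditions involving $\bN$ and compactness hold
automatically, so that no form of monotonicity is left.

Asynchronous block-iterative splitting originates in \cite{Comb18},
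and its developments in \cite{Bui20,Bui21w,John18,Mada26} concern
monotone problems. First-order methods for nonmonotone problems
usually assume a Minty solution \cite{Bura16,Ye15} or a weak Minty
solution with a small parameter \cite{Alac24}. We make no such
assumption, although in infinite dimension these conditions and ours
are not comparable. Finite-dimensional problems on compact sets can
be approached by simplicial \cite{Scar67}, path-following
\cite{Dask23}, and branch-and-bound \cite{Kirs24} methods, which are
not splitting schemes. In infinite dimension, completely continuous
perturbations of monotone operators are classical in existence
theory \cite{Brez68}. The augmented Lagrangian method of
\cite{Kanz19} accommodates them, but it solves a possibly
nonmonotone variational inequality at each step, and its general
guarantees bear on cluster points. We know of no earlier algorithm
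that produces a convergent sequence in the generality of
Problem~\ref{prob:1}.

Our approach is to cut the primal-dual space into convex regions on
which the Kuhn--Tucker operator is almost monotone. Confined to such
a region, a modification of the iteration of \cite{Bui21} either
finds an approximate solution or proves that the region contains no
solution. A depth-first search that also branches on the norm turns
this alternative into strong convergence. Several ingredients have
precedents. Subdividing only along a few bad directions is used for
indefinite quadratic programs in \cite{Vava92} and for bimatrix
games in \cite{Kann10}. Detecting infeasibility from the sum of the
squared steps of a projection method is used in \cite{Kiwi96}.
Branching on the norm was suggested to us by the proof of the low
basis theorem \cite{Jock72}.

Section~\ref{sec:3} lists examples, Section~\ref{sec:4} deals with
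Kuhn--Tucker points, and Section~\ref{sec:5} constructs the regions.
The algorithm is analyzed in Section~\ref{sec:6}. If monotonicity
fails in $r$ directions, it reaches a residual $\eta$ in
$O(\eta^{-r-2}\ln(1/\eta))$ iterations, whatever the dimensions of
the spaces. This is expensive for large $r$. However, we show in
Section~\ref{sec:7} that every deterministic method needs at least
on the order of $\eta^{-r}$ evaluations, and that in infinite
dimension none converges on all Lipschitzian games that have an
equilibrium.

\section{Notation}
\label{sec:2}

We follow \cite{Livre1}. Given a real Hilbert space $\HH$,
$\Gamma_0(\HH)$ is the set of proper lower semicontinuous convex
functions on $\HH$. The conjugate, the subdifferential, and the
proximity operator of $\varphi\in\Gamma_0(\HH)$ are $\varphi^*$,
$\partial\varphi$, and $\prox_\varphi=(\Id+\partial\varphi)^{-1}$,
and we have $\partial\varphi^*=(\partial\varphi)^{-1}$. Minimizers
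are required to have a finite value. The symbols $\gra$, $\zer$,
$\sri$, and $\proj$ stand for graph, set of zeros, strong relative
interior, and projection. The closed ball $B(z;R)$ is empty if
$R<0$. If $\varphi\in\Gamma_0(\HH)$, $g\in\Gamma_0(\GG)$, and
$L\colon\HH\to\GG$ is linear and bounded, then
\cite[Theorem~16.47(i)]{Livre1}
\begin{equation}
\label{e:chain}
0\in\sri\big(L(\dom\varphi)-\dom g\big)\quad\Rightarrow\quad
\partial(\varphi+g\circ L)=\partial\varphi+L^*\circ\partial g\circ L.
\end{equation}

An operator $T\colon\HH\to\HH$ is \emph{completely continuous} if
its restriction to each bounded set is continuous from the weak to
the strong topology. Compact linear operators have this property,
and so do all continuous operators in finite dimension. We say that
$T$ has \emph{index at most $r\in\NN$} if $T+C^*C$ is monotone for
some bounded linear operator $C\colon\HH\to\RR^r$, that is,
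\begin{equation}
(\forall x\in\HH)(\forall y\in\HH)\quad
\scal{x-y}{Tx-Ty}\geq-\|C(x-y)\|^2.
\end{equation}
Index $0$ means monotonicity.

\section{Instances of Problem~\ref{prob:1}}
\label{sec:3}

Besides the monotone games of \cite{Bui21}, Problem~\ref{prob:1}
contains the following ones.

\begin{example}[finite-dimensional games]
\label{ex:1}
If all the spaces are finite-dimensional, any Lipschitzian $\bG$ is
admissible, with $\bN=\bG$, and the sets $(K_i)_{i\in I}$ are
unrestricted. Taking indicator functions for $(g_k)_{k\in K}$ gives
generalized Nash games in which each player has private constraints
on linear mixtures of all the strategies. Mixed extensions of finite
games are covered too: let $\varphi_i$ be the indicator function of
a simplex, and make $\bG$ Lipschitzian by replacing, in $\bff_i$,
the strategy of each opponent by its projection onto the
corresponding simplex.
\end{example}

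\begin{example}[private multipliers]
\label{ex:2}
If the operators $(\bL_k)_{k\in K}$ are compact, we can give each
player separate copies of the couplings that enter that player's
loss. This leaves \eqref{e:nash} unchanged and makes the sets
$(K_i)_{i\in I}$ pairwise disjoint, which is useful even in monotone
games. Thus, let $\HH_1=\HH_2=\RR$, $\varphi_1=\varphi_2=0$,
$\bff_1(\bx)=x_1$, and $\bff_2=0$, and impose $x_1+x_2=0$ on both
players. Every feasible profile is an equilibrium. A common
multiplier $v^*$ would satisfy $1+v^*=0=v^*$, so
\cite[Theorem~5.1]{Bui21} does not apply. With two copies of the
constraint, the multipliers $(-1,0)$ are available.
\end{example}

\begin{example}[games of small index]
\label{ex:3}
Let $A_1$ and $A_2$ be bounded linear operators from $\HH_2$ to
$\HH_1$, and set $\bff_i(\bx)=\scal{x_1}{A_ix_2}$ for
$i\in I=\{1,2\}$. Then $\bG$ is monotone only if $A_1+A_2=0$. If
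$A_1+A_2$ has rank $r$, as in \cite{Kann10}, we factor it as $U^*V$,
where $U$ and $V$ map into $\RR^r$, and obtain
\begin{equation}
\scal{\bx}{\bG\bx}=\scal{Ux_1}{Vx_2}\geq-\|Ux_1-Vx_2\|^2/4.
\end{equation}
Hence $\bG$ has index at most $r$. The same holds for any number of
players if $\bG=\bA+\boldsymbol{\Phi}\circ\bS$, where $\bA$ is
$\mu$-strongly monotone, $\boldsymbol{\Phi}$ is $\ell$-Lipschitzian,
and $\bS\colon\HHH\to\RR^r$ is a bounded linear aggregate. Indeed,
$\mu\|\bx\|^2-\ell\|\bx\|\,\|\bS\bx\|\geq-\ell^2\|\bS\bx\|^2/(4\mu)$.
\end{example}

\begin{example}[PDE games with individual observations]
\label{ex:4}
Let $U$ be a nonempty bounded open subset of a Euclidean space. For
each $i\in I$, take $\HH_i=L^2(U)$, an open set $U_i\subset U$,
$\alpha_i\geq 0$, $\omega_i\in L^\infty(U)$, and $r_i\in L^2(U)$.
Let $\bS\bx\in H_0^1(U)$ solve $-\Delta y=\sum_{i\in I}1_{U_i}x_i$,
and set
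\begin{equation}
\bff_i(\bx)=\frac{\alpha_i}{2}\|x_i\|_{L^2}^2
+\frac12\|\omega_i(\bS\bx-r_i)\|_{L^2}^2.
\end{equation}
By Rellich's theorem, $\bS\colon\HHH\to H_0^1(U)$ is compact. Hence
\ref{prob:1b} holds with $\bN\bx=\bG\bx-(\alpha_ix_i)_{i\in I}$, and
\ref{prob:1c} allows private constraints on the state $\bS\bx$. In
\cite[Example~3.5]{Bui21}, all the weights $\omega_i$ equal $1$.
Other weights can destroy monotonicity: with two players,
$U_1=U_2=U$, $\omega_1=1$, $\omega_2=0$, and
$\bx=(u,-2u)\neq\boldsymbol{0}$, the number
$\scal{\bx}{\bG\bx-\bG\boldsymbol{0}}
=(\alpha_1+4\alpha_2)\|u\|_{L^2}^2-\|\bS\bx\|_{L^2}^2$ is negative
for small $\alpha_1$ and $\alpha_2$.
\end{example}

\section{Existence of solutions}
\label{sec:4}

Throughout Sections~\ref{sec:4}--\ref{sec:6}, the assumptions of
Problem~\ref{prob:1} are in force. We take $I$ and $K$ to be
disjoint and set $J=I\cup K$ and $\XXX=\HHH\oplus\GGG$. A point of
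$\XXX$ is written $\bz=(z_j)_{j\in J}=(\bx,\bv^*)$. Set
$\psi_i=\varphi_i$ for $i\in I$ and $\psi_k=g_k^*$ for $k\in K$, and
define $\bQ\colon\bz\mapsto(Q_j\bz)_{j\in J}$ by
\begin{equation}
\label{e:Q}
(\forall i\in I)\;\;
Q_i\bz=\nabla_{\!i}\bff_i(\bx)+\sum_{k\in K_i}L_{k,i}^*v_k^*
\quad\text{and}\quad(\forall k\in K)\;\;Q_k\bz=-\bL_k\bx.
\end{equation}
Let $\chi$ be a Lipschitz constant of $\bQ$. The Kuhn--Tucker
operator and the set of Kuhn--Tucker points are
\begin{equation}
\bM\colon\bz\mapsto\bQ\bz+\bigtimes_{j\in J}\partial\psi_j(z_j)
\quad\text{and}\quad\bZ=\zer\bM.
\end{equation}
When every $K_i$ equals $K$, $\bZ$ is the set used in \cite{Bui21}.
Since subdifferentials are monotone,
\begin{equation}
\label{e:MQ}
\big(\forall(\bp,\bs^*)\in\gra\bM\big)
\big(\forall(\bz,\bw^*)\in\gra\bM\big)\quad
\scal{\bz-\bp}{\bw^*-\bs^*}\geq\scal{\bz-\bp}{\bQ\bz-\bQ\bp}.
\end{equation}
Item \ref{p:1i} below extends \cite[Proposition~4.1]{Bui21}.

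\begin{proposition}
\label{p:1}
The following hold:
\begin{enumerate}
\item
\label{p:1i}
If $(\bx,\bv^*)\in\bZ$, then $\bx$ solves \eqref{e:nash}.
\item
\label{p:1ii}
$\bQ-\bW$ is monotone for some Lipschitzian completely continuous
operator $\bW\colon\XXX\to\XXX$.
\item
\label{p:1iii}
Let $\bz\in\XXX$ and $\sigma\geq 0$ be such that
$\scal{\bz-\bp}{\bs^*}\leq\sigma\|\bz-\bp\|^2$ for every
$(\bp,\bs^*)\in\gra\bM$. Then $\bz\in\bZ$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:1i}: Let $i\in I$ and $y_i\in\HH_i$. Since
$-Q_i(\bx,\bv^*)\in\partial\varphi_i(x_i)$ and
$v_k^*\in\partial g_k(\bL_k\bx)$ for every $k\in K$, the loss of
player $i$ at $\bx$ is finite and
\begin{equation}
\begin{cases}
\varphi_i(y_i)\geq\varphi_i(x_i)-\scal{y_i-x_i}{Q_i(\bx,\bv^*)}\\
\bff_i(y_i;\bx_\smi)\geq\bff_i(\bx)
+\scal{y_i-x_i}{\nabla_{\!i}\bff_i(\bx)}\\
(\forall k\in K_i)\;\;g_k\big(\bL_k(y_i;\bx_\smi)\big)
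\geq g_k(\bL_k\bx)+\scal{y_i-x_i}{L_{k,i}^*v_k^*}.
\end{cases}
\end{equation}
When these inequalities are added, the scalar products cancel by
\eqref{e:Q}.

\ref{p:1ii}: For every $k\in K$, the operator
$\bE_k\colon\bx\mapsto\sum_{i\in I,\,k\notin K_i}L_{k,i}x_i$ is
compact, and hence so is $\bE_k^*$. Therefore
$\bW\colon(\bx,\bv^*)\mapsto
(\bN\bx-\sum_{k\in K}\bE_k^*v_k^*,\boldsymbol{0})$ is Lipschitzian
and completely continuous. With
$\bL\colon\bx\mapsto(\bL_k\bx)_{k\in K}$, we have
\begin{equation}
(\bQ-\bW)(\bx,\bv^*)=(\bG\bx-\bN\bx,\boldsymbol{0})
+(\bL^*\bv^*,-\bL\bx),
\end{equation}
which is the sum of a monotone operator and a skew linear one.

\ref{p:1iii}: Take $\gamma>0$ with $1/\gamma>\chi+\sigma$. Set
$\bp=(\prox_{\gamma\psi_j}(z_j-\gamma Q_j\bz))_{j\in J}$ and
$\bs^*=\gamma^{-1}(\bz-\bp)-\bQ\bz+\bQ\bp$. Then $\bs^*\in\bM\bp$
and $(\gamma^{-1}-\chi)\|\bz-\bp\|^2\leq\scal{\bz-\bp}{\bs^*}
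\leq\sigma\|\bz-\bp\|^2$. This forces $\bp=\bz$ and
$\bs^*=\boldsymbol{0}$.
\end{proof}

\begin{proposition}
\label{p:2}
Each of the following conditions implies that $\bZ\neq\emp$:
\begin{enumerate}
\item
\label{p:2i}
The sets $(K_i)_{i\in I}$ are pairwise disjoint, and \eqref{e:nash}
has a solution $\bx$ such that, for every $i\in I$,
\begin{equation}
\label{e:cq}
\boldsymbol{0}\in\sri\menge{\big(\bL_k(y_i;\bx_\smi)-w_k\big)_{k\in
K_i}}{y_i\in\dom\varphi_i\;\:\text{and}\;\:
(\forall k\in K_i)\;w_k\in\dom g_k}.
\end{equation}
\item
\label{p:2ii}
Every $K_i$ equals $K$, every $\dom\varphi_i$ is bounded, and
$\boldsymbol{0}\in\sri(\bL(\bigtimes_{i\in I}\dom\varphi_i)
-\bigtimes_{k\in K}\dom g_k)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:2i}: Let $i\in I$. Fermat's rule, \eqref{e:chain}, and
\eqref{e:cq} furnish vectors $v_k^*\in\partial g_k(\bL_k\bx)$,
$k\in K_i$, such that
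$0\in\partial\varphi_i(x_i)+\nabla_{\!i}\bff_i(\bx)
+\sum_{k\in K_i}L_{k,i}^*v_k^*$. Each $k\in K$ lies in exactly one
$K_i$, so this defines a point $(\bx,\bv^*)\in\bZ$.

\ref{p:2ii}: Set
$\boldsymbol{\varphi}\colon\bx\mapsto\sum_{i\in I}\varphi_i(x_i)$,
$\boldsymbol{g}\colon\bw\mapsto\sum_{k\in K}g_k(w_k)$, and
$\bT=\partial(\boldsymbol{\varphi}+\boldsymbol{g}\circ\bL)+\bG-\bN$.
As the sum of a subdifferential and a continuous monotone operator,
$\bT$ is maximally monotone
\cite[Theorem~20.25, Corollaries~20.28 and~25.5(i)]{Livre1}. Its
domain lies in a closed ball $\boldsymbol{B}$, and
$\bN(\boldsymbol{B})$ is compact. Hence, for every integer
$n\geq 1$, $\bx\mapsto(\bT+n^{-1}\Id)^{-1}(-\bN\bx)$ maps
$\boldsymbol{B}$ continuously into a compact subset of
$\boldsymbol{B}$. By Schauder's theorem, it has a fixed point
$\bx_n$, and $-\bN\bx_n-\bx_n/n\in\bT\bx_n$. Along a subsequence,
$\bx_n$ converges weakly to some $\bx$, and $-\bN\bx_n-\bx_n/n$
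converges strongly to $-\bN\bx$. Since $\gra\bT$ is sequentially
closed for these modes of convergence
\cite[Proposition~20.38(ii)]{Livre1}, $-\bN\bx\in\bT\bx$. By
\eqref{e:chain}, there exists
$\bv^*\in\partial\boldsymbol{g}(\bL\bx)$ such that
$-\bG\bx-\bL^*\bv^*\in\partial\boldsymbol{\varphi}(\bx)$, that is,
$(\bx,\bv^*)\in\bZ$.
\end{proof}

\begin{remark}
Suppose that $\bG$ has index at most $r_0$ and that the spaces
$\GG_k$ with $k\notin\bigcap_{i\in I}K_i$ have total dimension
$r_1<+\infty$. Then $\bQ$ has index at most $r_0+r_1$. Indeed,
$\bE_k=0$ for the other indices $k$, and the linear terms of
\eqref{e:Q} have the quadratic form
$-\sum_{k\in K}\scal{\bE_k\bx}{v_k^*}$, in which
$-\scal{\bE_k\bx}{v_k^*}\geq-\|\bE_k\bx+v_k^*\|^2/4$.
\end{remark}

\section{Subdivisions}
\label{sec:5}

Fix any operator $\bW$ with the properties in
Proposition~\ref{p:1}\ref{p:1ii}, let $\kappa\geq 0$ be a Lipschitz
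constant of $\bW$, and set $\sigma=4\kappa$. Given $\delta>0$, we
call a nonempty closed convex set $\Omega\subset\XXX$ a
\emph{$\delta$-cell} if
\begin{equation}
\label{e:cell}
(\forall\bz\in\Omega)(\forall\bz'\in\Omega)(\forall\bp\in\XXX)\quad
\scal{\bz-\bp}{\bQ\bz-\bQ\bp}\geq-\sigma\|\bz'-\bp\|^2-\delta.
\end{equation}
Nonempty closed convex subsets of a $\delta$-cell are
$\delta$-cells. By \eqref{e:MQ}, every $\delta$-cell $\Omega$
satisfies
\begin{equation}
\label{e:cut}
(\forall\bz\in\bZ\cap\Omega)(\forall\bz'\in\Omega)
\big(\forall(\bp,\bs^*)\in\gra\bM\big)\quad
\scal{\bz-\bp}{\bs^*}\leq\sigma\|\bz'-\bp\|^2+\delta.
\end{equation}
The right-hand side does not depend on $\bz$. Thus each point of
$\gra\bM$ yields an affine inequality valid on $\bZ\cap\Omega$, even
though $\bZ$ need not be convex.

\begin{proposition}
\label{p:3}
Let $\Omega$ be a nonempty bounded closed convex subset of $\XXX$
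and let $\delta>0$. Then the following hold:
\begin{enumerate}
\item
\label{p:3i}
$\Omega$ is a finite union of $\delta$-cells, each of which is the
intersection of $\Omega$ with finitely many slabs.
\item
\label{p:3ii}
If $\bW=-\bC^*\bC$ for a compact linear operator $\bC$ and
$\diam\bC(\Omega)\leq\sqrt{\delta/2}$, then $\Omega$ is a
$\delta$-cell.
\end{enumerate}
\end{proposition}
\begin{proof}
Set $F\colon(\bz,\bp)\mapsto\scal{\bz-\bp}{\bW\bz-\bW\bp}$. Then
\begin{equation}
\label{e:F}
(\forall\bz\in\XXX)(\forall\bp\in\XXX)\quad
\scal{\bz-\bp}{\bQ\bz-\bQ\bp}\geq F(\bz,\bp)\geq-\kappa\|\bz-\bp\|^2.
\end{equation}

\ref{p:3i}: The set
$\Omega'=\menge{\bp\in\XXX}{\dist(\bp,\Omega)\leq\diam\Omega}$ is
bounded, closed, and convex, hence weakly compact. Since $\bW$ is
completely continuous, $F$ is weakly continuous on
$\Omega'\times\Omega'$, and therefore uniformly so. Thus there are
vectors $\be_1,\ldots,\be_q$ in $\XXX$ such that, for all $\bz$,
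$\bz'$, and $\bp$ in $\Omega'$,
\begin{equation}
\label{e:unif}
\max_{1\leq l\leq q}|\scal{\bz-\bz'}{\be_l}|\leq 1
\quad\Rightarrow\quad|F(\bz,\bp)-F(\bz',\bp)|\leq\delta.
\end{equation}
The sets
$\menge{\bz\in\Omega}{(\forall l)\;n_l\leq\scal{\bz}{\be_l}\leq
n_l+1}$, where $(n_1,\ldots,n_q)\in\mathbb{Z}^q$, cover $\Omega$,
and only finitely many of them are nonempty. Let $\bz$ and $\bz'$
lie in one of them, and let $\bp\in\XXX$. If $\bp\in\Omega'$, then
\eqref{e:unif} and \eqref{e:F} give
$F(\bz,\bp)\geq-\kappa\|\bz'-\bp\|^2-\delta$. Otherwise,
$\|\bz-\bp\|\leq\diam\Omega+\|\bz'-\bp\|\leq 2\|\bz'-\bp\|$, so that
$F(\bz,\bp)\geq-4\kappa\|\bz'-\bp\|^2$. In both cases,
\eqref{e:cell} follows from \eqref{e:F}.

\ref{p:3ii}: For $\bz$ and $\bz'$ in $\Omega$ and $\bp\in\XXX$, we
have $-F(\bz,\bp)=\|\bC(\bz-\bp)\|^2
\leq 2\|\bC(\bz-\bz')\|^2+2\|\bC\|^2\|\bz'-\bp\|^2
\leq\delta+2\kappa\|\bz'-\bp\|^2$.
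\end{proof}

We now arrange cells in an ordered forest. Fix $\bz_0\in\XXX$ and
$\alpha>0$, and set
\begin{equation}
\label{e:dh}
(\forall d\in\NN)\quad\delta_d=\frac{\alpha}{2}\,4^{-d}
\quad\text{and}\quad h_d=
\begin{cases}
1/(l+1),&\text{if}\;\:d=2^l\;\:\text{with}\;\:l\in\NN;\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
Note that $h_d\to 0$ and $\sum_{d\in\NN}h_d=+\infty$. Each node is
labeled by a triple $(d,\Omega,R)$, consisting of its \emph{depth},
its \emph{region}, and its \emph{radius}, where
$\Omega\subset B(\bz_0;R)$ is a $\delta_d$-cell. The decompositions
below exist by Proposition~\ref{p:3}\ref{p:3i}.
\begin{itemize}
\item
{\bfseries Roots.}
For $R=1,2,\ldots$ in turn, write $B(\bz_0;R)$ as a finite union of
$\delta_0$-cells $\Omega$ and list the nodes $(0,\Omega,R)$. The
first root, $\nu_0$, is chosen so that its region contains $\bz_0$.
\item
{\bfseries Children.}
Given a node $(d,\Omega,R)$, write $\Omega$ as a union of
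$\delta_{d+1}$-cells $\Omega^{(1)},\ldots,\Omega^{(q)}$. If $h_d>0$,
list first the \emph{inner} children
$(d+1,\Omega^{(l)}\cap B(\bz_0;R-h_d),R-h_d)$, omitting those with
an empty region. Then, in all cases, list the \emph{outer} children
$(d+1,\Omega^{(l)},R)$.
\end{itemize}
We denote by $\First\nu$ the first child of a node $\nu$. The node
$\Next\nu$ is the sibling that follows $\nu$ if there is one, and
otherwise it is $\Next\nu'$, where $\nu'$ is the parent of $\nu$.
The roots count as siblings, so $\Next\nu$ is always defined.

\begin{example}[dyadic forest]
\label{ex:dyadic}
Suppose that $\bQ$ has index at most $r$, and take $\bW=-\bC^*\bC$
with $\bC\colon\XXX\to\RR^r$. In finite dimension, this is always
possible with $r=\dim\XXX$ and $\bC^*\bC=\chi\Id$. If $r=0$, no set
needs to be split. If $r\geq 1$, then, by
Proposition~\ref{p:3}\ref{p:3ii}, it suffices that $\bC$ map each
region of depth $d$ into a closed cube of side
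$2^{-d}\sqrt{\alpha/(4r)}$. We thus need at most
$(1+4R\|\bC\|\sqrt{r/\alpha})^r$ roots of radius $R$, and we split a
region into $q\leq 2^r$ pieces by halving the edges of its cube.
\end{example}

\begin{remark}
The forest is a parameter of the algorithm, and building it requires
quantitative knowledge of $\bW$, as in \eqref{e:unif}. If
$\bW=-\bC^*\bC$ with $\bC$ compact, it is enough to have finite-rank
operators $\bC'$ with $\|\bC-\bC'\|\diam\Omega\leq\sqrt{\delta/8}$,
and to cover $\bC'(\Omega)$ by cubes of diameter $\sqrt{\delta/8}$.
\end{remark}

\section{Algorithm}
\label{sec:6}

We can now state our main result. The label of the node $\nu_n$
treated at iteration $n$ is denoted by $(d_n,\Omega_n,R_n)$.

\begin{theorem}
\label{t:1}
In the setting of Problem~\ref{prob:1}, let $\sigma$, $\alpha$,
$\bz_0$, $\nu_0$, and the forest be as in Section~\ref{sec:5}. Let
$(\chi_j)_{j\in J}$ be nonnegative numbers such that
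\begin{equation}
\label{e:chi}
(\forall\bz\in\XXX)(\forall\bz'\in\XXX)\quad
\scal{\bz-\bz'}{\bQ\bz-\bQ\bz'}\leq\sum_{j\in J}\chi_j\|z_j-z_j'\|^2,
\end{equation}
let $\varepsilon\in\left]0,1\right[$ satisfy
$1/\varepsilon>\alpha+\sigma+\max_{j\in J}\chi_j$, and let $D$ and
$m$ be in $\NN$. Assume that, for every $n\in\NN$, the following
hold:
\begin{enumerate}[label={\rm[\alph*]}]
\item
\label{t:1a}
$\lambda_n\in[\varepsilon,2-\varepsilon]$ and, for every $j\in J$,
$\gamma_{j,n}\in[\varepsilon,1/(\chi_j+\sigma+\alpha)]$.
\item
\label{t:1b}
For every $j\in J$, $c_j(n)\in\NN\cap[n-D,n]$.
\item
\label{t:1c}
$J_n\subset J$, $J_0=J$, and $J_n\cup\cdots\cup J_{n+m}=J$.
\end{enumerate}
Set $\by_0=\bz_0$ and $b_0=0$, and iterate
\begin{equation}
\label{e:alg}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\text{for every}\;j\in J_n\\
\left\lfloor
\begin{array}{l}
z_{j,n}^*=z_{j,c_j(n)}-\gamma_{j,c_j(n)}Q_j\bz_{c_j(n)}\\
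p_{j,n}=\prox_{\gamma_{j,c_j(n)}\psi_j}z_{j,n}^*\\
p_{j,n}^*=\gamma_{j,c_j(n)}^{-1}(z_{j,n}^*-p_{j,n})\\
\tau_{j,n}=c_j(n)
\end{array}
\right.\\
\text{for every}\;j\in J\smallsetminus J_n\\
\left\lfloor
\begin{array}{l}
(p_{j,n},p_{j,n}^*,\tau_{j,n})=(p_{j,n-1},p_{j,n-1}^*,\tau_{j,n-1})
\end{array}
\right.\\
\bs_n^*=\bp_n^*+\bQ\bp_n\\
\tau_n=\min_{j\in J}\tau_{j,n}\\
\rho_n=\|\bz_n-\bp_n\|+\sum_{l=\tau_n}^{n-1}\|\bz_{l+1}-\bz_l\|\\
\pi_n=\scal{\bz_n-\bp_n}{\bs_n^*}-\sigma\|\bz_n-\bp_n\|^2
-\delta_{d_n}\\
\theta_n=\pi_n/\|\bs_n^*\|^2\;\:\text{if}\;\:\pi_n>0,\;\:
\text{and}\;\:\theta_n=0\;\:\text{otherwise}\\
b_n'=b_n+\lambda_n(2-\lambda_n)\theta_n\pi_n\\[1mm]
(\nu_{n+1},b_{n+1},\by_{n+1})=
\begin{cases}
(\First\nu_n,0,\bp_n),&\text{if}\;\:\rho_n\leq 2^{-d_n};\\
(\Next\nu_n,0,\by_n),&\text{if}\;\:\rho_n>2^{-d_n}\;\:\text{and}\;\:
b_n'>4R_n^2;\\
(\nu_n,b_n',\by_n),&\text{otherwise}
\end{cases}\\
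\bz_{n+1}=\proj_{\Omega_{n+1}}(\bz_n-\lambda_n\theta_n\bs_n^*).
\end{array}
\right.
\end{array}
\end{equation}
Write $\by_n=(\bx_n,\bv_n^*)$. Then the following hold:
\begin{enumerate}
\item
\label{t:1i}
If $\bZ\neq\emp$, then $(\by_n)_{n\in\NN}$ converges strongly to a
point in $\bZ$, and $(\bx_n)_{n\in\NN}$ converges strongly to a
solution to Problem~\ref{prob:1}.
\item
\label{t:1ii}
If $(\nu_n)_{n\in\NN}$ reaches a root of radius $R+1\geq 2$, then
$\bZ\cap B(\bz_0;R)=\emp$. If $\bZ=\emp$, it reaches every root.
\item
\label{t:1iii}
Suppose that $\bZ\neq\emp$ and that the forest is that of
Example~\ref{ex:dyadic}. Then, for every
$\eta\in\left]0,1/2\right]$, there exists
\begin{equation}
n\leq c\,(D+m+1)^2\,\eta^{-r-2}\ln(1/\eta)
\end{equation}
such that $\bs_n^*\in\bM\bp_n$ and $\|\bs_n^*\|\leq\eta$. The
constant $c$ depends only on $r$, $\|\bC\|$, $\chi$, $\alpha$,
$\varepsilon$, $\card J$, and $\dist(\bz_0,\bZ)$.
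\end{enumerate}
\end{theorem}

According to which of the three cases occurs in \eqref{e:alg}, we
say that iteration $n$ \emph{accepts} $\nu_n$, \emph{rejects}
$\nu_n$, or is \emph{ordinary}. The algorithm compares with that of
\cite{Bui21} as follows.
\begin{itemize}
\item
{\bfseries Blocks and delays:}
The pair $(\bp_n,\bs_n^*)$ is generated as in
\cite[Proposition~5.2]{Bui21}. Only the functions indexed by $J_n$
are activated, each through its own proximity operator and with data
up to $D$ iterations old. Moreau's decomposition gives the proximity
operator of $g_k^*$ from that of $g_k$.
\item
{\bfseries Monotone case:}
In the setting of \cite{Bui21}, we may take $\sigma=0$ and
$\chi_k=0$ for $k\in K$. With $\gamma_{k,n}=1/\mu_{k,n}$, all the
parameter choices of \cite[Theorem~5.1]{Bui21} are then admissible.
The iteration of that theorem is obtained by deleting the tests and
putting $\Omega_n=\XXX$ and $\delta_{d_n}=0$.
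\item
{\bfseries Additional work:}
The main new operation is a projection onto the intersection of a
ball and finitely many slabs, which does not involve the losses.
Nodes can be generated as needed from the current branch. No
nonconvex subproblem is solved.
\item
{\bfseries Output:}
The convergent sequence is $(\by_n)_{n\in\NN}$, which holds the most
recently accepted point. The working sequence $(\bz_n)_{n\in\NN}$ is
not claimed to converge.
\end{itemize}

The proof rests on an analysis of a single \emph{visit}, that is, of
a maximal run of consecutive iterations spent at the same node.

\begin{proposition}
\label{p:4}
In the setting of Theorem~\ref{t:1}, put $T=D+m+1$ and
$\beta=(\varepsilon^{-1}+\chi)\sqrt{\card J}$. Then the following
hold:
\begin{enumerate}
\item
\label{p:4i}
For every $n\in\NN$, $\bs_n^*\in\bM\bp_n$ and
$\|\bs_n^*\|\leq\beta\rho_n$.
\item
\label{p:4ii}
The region of a rejected node does not meet $\bZ$.
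\item
\label{p:4iii}
A visit to a node $(d,\Omega,R)$ lasts at most
$T+576\,\beta^2T^2R^24^d/(\varepsilon\alpha^2)$ iterations.
\end{enumerate}
\end{proposition}
\begin{proof}
If $\pi_n>0$, then $\bs_n^*\neq\boldsymbol{0}$, so the algorithm is
well defined. Moreover, $\bz_n\in\Omega_n$ for every $n\in\NN$. Set
\begin{equation}
a_n=\|\bz_n-\bp_n\|,\quad
e_n=\sum_{l=\tau_n}^{n-1}\|\bz_{l+1}-\bz_l\|,\quad\text{and}\quad
t_n=\theta_n\|\bs_n^*\|.
\end{equation}
Then $\rho_n=a_n+e_n$, $\theta_n\pi_n=t_n^2$, and
$\pi_n\leq t_n\|\bs_n^*\|$.

\ref{p:4i}: For every $j\in J$, we have
$p_{j,n}^*\in\partial\psi_j(p_{j,n})$, whence $\bs_n^*\in\bM\bp_n$.
In addition,
\begin{equation}
\label{e:s}
s_{j,n}^*=\gamma_{j,\tau_{j,n}}^{-1}(z_{j,n}-p_{j,n})
-(Q_j\bz_n-Q_j\bp_n)+u_{j,n},
\end{equation}
where
$u_{j,n}=\gamma_{j,\tau_{j,n}}^{-1}(z_{j,\tau_{j,n}}-z_{j,n})
+Q_j\bz_n-Q_j\bz_{\tau_{j,n}}$. Since
$\|\bz_n-\bz_{\tau_{j,n}}\|\leq e_n$, we get
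$\|u_{j,n}\|\leq(\varepsilon^{-1}+\chi)e_n$, and hence
$\|(u_{j,n})_{j\in J}\|\leq\beta e_n$. It now follows from
\eqref{e:s}, \ref{t:1a}, and \eqref{e:chi} that
\begin{equation}
\label{e:est}
\|\bs_n^*\|\leq\beta a_n+\beta e_n=\beta\rho_n\quad\text{and}\quad
\scal{\bz_n-\bp_n}{\bs_n^*}\geq(\sigma+\alpha)a_n^2-\beta a_ne_n.
\end{equation}

\ref{p:4ii}: Consider a visit to $(d,\Omega,R)$, and suppose that
$\bz\in\bZ\cap\Omega$. At every iteration $n$ of the visit,
\eqref{e:cut} with $\bz'=\bz_n$ gives
$\scal{\bz_n-\bz}{\bs_n^*}\geq\pi_n$. Therefore
\begin{align}
\label{e:fejer}
\|\bz_n-\lambda_n\theta_n\bs_n^*-\bz\|^2+b_n'
&\leq\|\bz_n-\bz\|^2-2\lambda_n\theta_n\pi_n+\lambda_n^2t_n^2+b_n'
\nonumber\\
&=\|\bz_n-\bz\|^2+b_n.
\end{align}
The last expression is at most $4R^2$ at the start of the visit.
Since $\proj_\Omega$ is nonexpansive and fixes $\bz$,
\eqref{e:fejer} shows that ordinary iterations do not increase it.
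Hence $b_n'\leq 4R^2$ throughout the visit, and the node is not
rejected.

\ref{p:4iii}: Let $n$ be an ordinary iteration of the visit. Then
$\rho_n>2^{-d}$, and hence $\delta_d\leq\alpha\rho_n^2/2$. Using
\eqref{e:est}, $a_n\leq\rho_n$, and
$a_n^2\geq\rho_n^2-2\rho_ne_n$, we obtain
\begin{equation}
\beta t_n\rho_n\geq\pi_n\geq\alpha a_n^2-\beta a_ne_n-\delta_d
\geq\frac{\alpha}{2}\rho_n^2-(2\alpha+\beta)\rho_ne_n.
\end{equation}
Since $\alpha\leq 1/\varepsilon\leq\beta$, this implies that
\begin{equation}
\label{e:prog}
2^{-d}<\rho_n\leq\frac{6\beta}{\alpha}(t_n+e_n).
\end{equation}
We also have $\|\bz_{n+1}-\bz_n\|\leq 2t_n$, because
$\bz_n\in\Omega$. Now suppose that the first $qT$ iterations of the
visit are ordinary, and divide them into $q$ groups of $T$
consecutive iterations. Let $n$ be the last index of a group. By
\ref{t:1b} and \ref{t:1c}, $\tau_n\geq n-T+1$. Thus \eqref{e:prog}
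and the Cauchy--Schwarz inequality yield
\begin{equation}
4^{-d}\leq\bigg(\frac{12\beta}{\alpha}\sum_{l=n-T+1}^nt_l\bigg)^2
\leq\frac{144\beta^2T}{\alpha^2}\sum_{l=n-T+1}^nt_l^2.
\end{equation}
On the other hand, $\lambda_l(2-\lambda_l)\geq\varepsilon$ and no
rejection has occurred, so the sum of $t_l^2$ over the $q$ groups is
at most $4R^2/\varepsilon$. Hence
$q\leq 576\,\beta^2TR^24^d/(\varepsilon\alpha^2)$. For the largest
such $q$, the visit has at most $(q+1)T$ iterations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
By Proposition~\ref{p:4}\ref{p:4iii}, every visit ends with an
acceptance or a rejection. The sequence $(\nu_n)_{n\in\NN}$ moves
forward in depth-first order, so no node is visited twice. Call a
node \emph{abandoned} if it is visited and the sequence later leaves
the subtree formed by this node and its descendants. Such a node was
either rejected, or accepted with all its children subsequently
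abandoned. The regions of the children cover that of their parent.
Hence Proposition~\ref{p:4}\ref{p:4ii} and induction on the number
of iterations spent in the subtree show that
\begin{equation}
\label{e:aband}
\text{the region of an abandoned node does not meet}\;\bZ.
\end{equation}
Call a node \emph{permanent} if it is visited and never abandoned.
We claim that
\begin{equation}
\label{e:claim}
\text{if some root is permanent, then $(\by_n)_{n\in\NN}$ converges
strongly to a point in $\bZ$.}
\end{equation}

A permanent node is accepted and, having finitely many children, it
has a permanent child. A permanent root thus starts an infinite
branch of permanent nodes
$(d,\overline{\Omega}_d,\overline{R}_d)_{d\in\NN}$. Their regions
are nested and their radii decrease to some $\overline{R}\geq 0$.
Set $\overline{\Omega}=\bigcap_{d\in\NN}\overline{\Omega}_d$. For
every $d\in\NN$,
\begin{equation}
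\label{e:event}
\bz_n\in\overline{\Omega}_d\quad\text{and}\quad d_n\geq d\quad
\text{for all sufficiently large}\;n.
\end{equation}
In particular, $(\bz_n)_{n\in\NN}$ is bounded. The set $\mathbb{A}$
of accepting iterations is infinite, and the acceptance test,
\eqref{e:event}, and Proposition~\ref{p:4}\ref{p:4i} give
\begin{equation}
\label{e:res}
\bz_n-\bp_n\to\boldsymbol{0}\quad\text{and}\quad
\bs_n^*\to\boldsymbol{0}\quad\text{as}\;n\to+\infty\;\text{in}\;
\mathbb{A}.
\end{equation}

First, we show that every weak sequential cluster point $\bz$ of
$(\bz_n)_{n\in\mathbb{A}}$ lies in $\bZ\cap\overline{\Omega}$. By
\eqref{e:event}, $\bz\in\overline{\Omega}$. Fix
$(\bp,\bs^*)\in\gra\bM$ and $d\in\NN$. We use successively
\eqref{e:MQ}, then \eqref{e:res} with the Lipschitz continuity of
$\bQ$, and then \eqref{e:cell} for the points $\bz_n$ and $\bz$ of
$\overline{\Omega}_d$. For large $n\in\mathbb{A}$, this gives
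\begin{align}
\scal{\bp_n-\bp}{\bs_n^*-\bs^*}
&\geq\scal{\bp_n-\bp}{\bQ\bp_n-\bQ\bp}\nonumber\\
&=\scal{\bz_n-\bp}{\bQ\bz_n-\bQ\bp}+o(1)\nonumber\\
&\geq-\sigma\|\bz-\bp\|^2-\delta_d+o(1).
\end{align}
We pass to the limit along a subsequence converging weakly to $\bz$
and let $d\to+\infty$ to get
$\scal{\bz-\bp}{\bs^*}\leq\sigma\|\bz-\bp\|^2$. By
Proposition~\ref{p:1}\ref{p:1iii}, $\bz\in\bZ$. In particular,
$\bZ\cap\overline{\Omega}\neq\emp$.

Second, we show that $\bZ\cap\overline{\Omega}$ lies on a sphere.
The radii are nonnegative and $\sum_{d\in\NN}h_d=+\infty$. Hence
there are infinitely many $d$ such that $h_d>0$ and the permanent
node of depth $d+1$ is an outer child. For such $d$, all the inner
children of the permanent node of depth $d$ have been abandoned, and
their regions cover
$\overline{\Omega}_d\cap B(\bz_0;\overline{R}_d-h_d)$. By
\eqref{e:aband}, every $\bz\in\bZ\cap\overline{\Omega}$ satisfies
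$\overline{R}_d-h_d<\|\bz-\bz_0\|\leq\overline{R}_d$. Since
$h_d\to 0$,
\begin{equation}
\label{e:sphere}
(\forall\bz\in\bZ\cap\overline{\Omega})\quad
\|\bz-\bz_0\|=\overline{R}.
\end{equation}

Third, let $\bz$ and $\widetilde{\bz}$ be in
$\bZ\cap\overline{\Omega}$, and let $\bw\in\overline{\Omega}$ be
their midpoint. We apply \eqref{e:cut} in $\overline{\Omega}_d$ to
$\bz$ and to $\widetilde{\bz}$, with $\bz'=\bw$ both times.
Averaging and letting $d\to+\infty$, we obtain
$\scal{\bw-\bp}{\bs^*}\leq\sigma\|\bw-\bp\|^2$ for every
$(\bp,\bs^*)\in\gra\bM$. Thus $\bw\in\bZ$ by
Proposition~\ref{p:1}\ref{p:1iii}, and \eqref{e:sphere} and the
parallelogram identity force $\bz=\widetilde{\bz}$.

Altogether, $\bZ\cap\overline{\Omega}$ consists of a single point
$\overline{\bz}$, to which $(\bz_n)_{n\in\mathbb{A}}$ converges
weakly. By \eqref{e:event} and \eqref{e:sphere},
$\limsup\|\bz_n-\bz_0\|\leq\overline{R}=\|\overline{\bz}-\bz_0\|$,
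so the convergence is strong. In view of \eqref{e:res},
$(\bp_n)_{n\in\mathbb{A}}$ converges strongly to $\overline{\bz}$,
and hence so does $(\by_n)_{n\in\NN}$. This proves \eqref{e:claim}.

\ref{t:1i}: The region of some root meets $\bZ$ and, by
\eqref{e:aband}, this root is not abandoned. The first root that is
not abandoned is visited, hence permanent. We conclude by
\eqref{e:claim} and Proposition~\ref{p:1}\ref{p:1i}.

\ref{t:1ii}: A root is reached only when all the preceding ones have
been abandoned, so the first assertion follows from \eqref{e:aband}.
If $\bZ=\emp$, no root is permanent by \eqref{e:claim}, which gives
the second.

\ref{t:1iii}: Set $R=\lfloor\dist(\bz_0,\bZ)\rfloor+1$. Then
$\bZ\cap B(\bz_0;R)\neq\emp$ and, by \ref{t:1ii}, all the visited
nodes have radius at most $R$. They belong to the trees of at most
$q_0=R(1+4R\|\bC\|\sqrt{r/\alpha})^r$ roots. Inner children are
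created only by nodes whose depth is a power of $2$, so each tree
has at most $(2l+1)2^{rl}$ nodes of depth $l$. Let $d$ be the least
integer such that $\beta 2^{-d}\leq\eta$. Then $d\geq 1$ and
$2^d<2\beta/\eta$. Let $n$ be the first iteration that accepts a
node of depth $d$, which exists since there is a permanent branch.
By Proposition~\ref{p:4}\ref{p:4i}, $\bs_n^*\in\bM\bp_n$ and
$\|\bs_n^*\|\leq\eta$. Up to iteration $n$, only nodes of depth at
most $d$ are visited. Hence Proposition~\ref{p:4}\ref{p:4iii} yields
\begin{align}
n&\leq q_0\sum_{l=0}^d(2l+1)2^{rl}
\bigg(T+\frac{576\beta^2T^2R^24^l}{\varepsilon\alpha^2}\bigg)
\nonumber\\
&\leq 2q_0\bigg(1+\frac{576\beta^2R^2}{\varepsilon\alpha^2}\bigg)
T^2(2d+1)2^{(r+2)d},
\end{align}
and the assertion follows from $2^d<2\beta/\eta$.
\end{proof}

\begin{remark}
Suppose that the spaces are finite-dimensional, and make the sets
$(K_i)_{i\in I}$ disjoint as in Example~\ref{ex:2}. By
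Proposition~\ref{p:2}\ref{p:2i} and Theorem~\ref{t:1}\ref{t:1i}, for
an arbitrary Lipschitzian $\bG$, the sequence $(\bx_n)_{n\in\NN}$
converges to a Nash equilibrium as soon as one equilibrium satisfies
\eqref{e:cq}. If the functions $(g_k)_{k\in K}$ are real-valued,
\eqref{e:cq} is automatic. The algorithm then solves
Problem~\ref{prob:1} whenever this problem has a solution.
\end{remark}

\section{Lower bounds}
\label{sec:7}

In this section, $I=\{1,2\}$, $\varphi_1=0$, $\varphi_2=0$, and
$K=\emp$. Thus $\bM=\bG$, and the equilibria are the zeros of $\bG$.
A \emph{method} is any rule that selects, at each step $n\in\NN$, a
query point $\bw_n\in\HHH$ and an output $\bx_n\in\HHH$ as functions
of $\bG\bw_0,\ldots,\bG\bw_{n-1}$. Both proofs use the resisting
oracle technique \cite{Nemi83}. The first result shows that the
exponent $r+2$ in Theorem~\ref{t:1}\ref{t:1iii} exceeds the best
possible one by at most $2$; we do not close this gap. Related
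bounds for Brouwer fixed points appear in \cite{Hirs89}.

\begin{proposition}
\label{p:5}
Let $r\geq 1$, let $\HH_1=\HH_2=\RR^r$, set
$\bC\colon\bx\mapsto 2x_2$, and let $\eta\in\left]0,1/4\right[$. For
every method and every positive integer $q<(4\eta)^{-r}$, there is a
game with an equilibrium in $B(\boldsymbol{0};\sqrt2)$ such that
$\bG$ is $3$-Lipschitzian, $\bG+\bC^*\bC$ is monotone, and
$\|\bG\bw_n\|>\eta$ for every $n<q$.
\end{proposition}
\begin{proof}
Given a nonexpansive operator $\Phi\colon\RR^r\to\RR^r$, set
$\bff_2(\bx)=\|x_1-x_2\|^2/2$ and
$\bff_1(\bx)=\bff_2(\bx)+\scal{x_1}{\Phi x_2}$. Then
$\bG\bx=(x_1-x_2+\Phi x_2,x_2-x_1)$, so $\bG$ is $3$-Lipschitzian
and $\|\bG\bx\|\geq\|\Phi x_2\|/\sqrt2$. With $(u_1,u_2)=\bx-\bx'$,
we have
\begin{equation}
\scal{\bx-\bx'}{\bG\bx-\bG\bx'}
\geq\|u_1-u_2\|^2-\big(\|u_1-u_2\|+\|u_2\|\big)\|u_2\|
\geq-\frac54\|u_2\|^2,
\end{equation}
which shows that $\bG+\bC^*\bC$ is monotone. Fix a unit vector $e$
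and run the method for $q$ steps with $\Phi\equiv 2\eta e$. By a
comparison of volumes, a maximal $4\eta$-separated subset of the
unit ball of $\RR^r$ has at least $(4\eta)^{-r}>q$ points. The open
balls of radius $2\eta$ around these points are disjoint, so one of
them, with center $a$ say, contains none of
$w_{2,0},\ldots,w_{2,q-1}$. The choice
$\Phi\colon x\mapsto\min\{2\eta,\|x-a\|\}e$ therefore produces the
same $q$ queries and answers. For this game, $(a,a)$ is an
equilibrium and $\|\bG\bw_n\|\geq\sqrt2\,\eta$ for every $n<q$.
\end{proof}

The second result shows that, in infinite dimension, the condition
involving $\bN$ in Problem~\ref{prob:1}\ref{prob:1b} cannot be
deleted. Nor is it enough that $\bN$ map bounded sets to relatively
compact sets, since $\bG$ itself does so below.

\begin{proposition}
\label{p:6}
Let $\HH_1=\ell^2(\NN)$ and $\HH_2=\RR$. For every method, there is
a convex game that has an equilibrium, for which $\bG$ is
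nonexpansive, and on which $(\bx_n)_{n\in\NN}$ does not converge
weakly to an equilibrium.
\end{proposition}
\begin{proof}
Given points $a^\pm\in\HH_1$ and numbers $\xi^\pm\geq 0$, define
\begin{equation}
\label{e:phi}
\phi\colon\HH_1\to\RR\colon x\mapsto
\min_{\varsigma\in\{+,-\}}\sqrt{\|x-a^\varsigma\|^2+\xi^\varsigma},
\end{equation}
$\bff_1=0$, and $\bff_2(\bx)=x_2\phi(x_1)$. Then
$\bG\colon\bx\mapsto(0,\phi(x_1))$ is nonexpansive, and $\bx$ is an
equilibrium if and only if $\phi(x_1)=0$.

Fix a unit vector $e\in\HH_1$, and set $a_0^\pm=\pm e$,
$\xi_0^\pm=1$, and $\varsigma_0=+$. At step $n$, answer the query
$\bw_n$ using the function $\phi_n$ that \eqref{e:phi} associates
with $(a_n^\pm,\xi_n^\pm)$. Then take a unit vector $e_n$ orthogonal
to $e,a_n^+,a_n^-,w_{1,0},\ldots,w_{1,n}$, and set
\begin{equation}
\xi_{n+1}^{\varsigma_n}=\xi_n^{\varsigma_n}/2\quad\text{and}\quad
a_{n+1}^{\varsigma_n}=a_n^{\varsigma_n}
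+\sqrt{\xi_n^{\varsigma_n}/2}\;e_n.
\end{equation}
The parameters of the opposite sign are kept unchanged. Finally, set
$\varsigma_{n+1}=-\varsigma_n$ if
$\varsigma_n\scal{x_{1,n}}{e}>1/2$, and
$\varsigma_{n+1}=\varsigma_n$ otherwise. By orthogonality,
$\phi_{n+1}$ and $\phi_n$ agree at $w_{1,0},\ldots,w_{1,n}$. The
nonzero increments of each parameter decay geometrically, so
$(a_n^\pm,\xi_n^\pm)$ converges strongly to some $(a^\pm,\xi^\pm)$,
and $\scal{a^\pm}{e}=\pm 1$. The limit game reproduces all the
answers, and hence all the queries and outputs. It has an
equilibrium, since $\xi^\varsigma=0$ for any sign $\varsigma$ that
occurs infinitely often.

If $(\varsigma_n)_{n\in\NN}$ changes infinitely often, then
$\scal{x_{1,n}}{e}$ is infinitely often above $1/2$ and infinitely
often below $-1/2$, so $(\bx_n)_{n\in\NN}$ has no weak limit.
Otherwise, $\varsigma_n$ is eventually equal to some $\varsigma$.
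Then $\xi^{-\varsigma}>0$, and every equilibrium $\bx$ satisfies
$x_1=a^\varsigma$ and thus $\varsigma\scal{x_1}{e}=1$, whereas
$\varsigma\scal{x_{1,n}}{e}\leq 1/2$ for all large $n$.
\end{proof}

\end{document}
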